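\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill\vrule height7pt width5pt depth0pt}
\newcommand{\what}{\widehat}
\newcommand{\Exp}{\mathrm{Exp}}

\title{\sc A Short Proof of the Exact Distribution of the MLEs Under a Two Sample Type-II Progressive Censoring Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint progressive censoring allows two products to be compared in a single life test. Mondal and Kundu \cite{MK} proposed one such scheme and found, for two exponential populations, the exact distribution of the maximum likelihood estimators. Their proof evaluates a multiple integral over the ordered failure times and sums it over all failure patterns. In this paper we prove their theorem, for arbitrary sample sizes and removal numbers, without either step. The experiment starts afresh after every failure, with sample sizes that are known in advance. Hence the gaps between failures and the population labels of the failures are all independent, and the theorem can be read off. The same fact gives the distribution of the number of failures from each population, the validity of the simulation algorithm, and the monotonicity needed for exact confidence intervals.
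\end{abstract}

\noindent{\sc Key Words and Phrases:} Joint progressive censoring; exponential distribution; lack of memory; spacings; maximum likelihood estimator.

\noindent{\sc AMS Subject Classifications:} 62N01, 62N02, 62E15.

\section{\sc Introduction}

Life tests are seldom run until every unit has failed. Under progressive type-II censoring a prescribed number of working units is withdrawn at each failure, and the test ends at the $k$-th failure. For a single exponential sample, the exact theory rests on the independence of the spacings between successive failures. This property goes back to Sukhatme \cite{Suk} and R\'enyi \cite{Ren} for ordinary order statistics, and to Thomas and Wilson \cite{TW} for progressively censored ones. The book of Balakrishnan and Cramer \cite{BC} surveys the subject.

For two samples, Rasouli and Balakrishnan \cite{RB} studied a joint progressive censoring (JPC) scheme in which withdrawals are made from the pooled survivors. Mondal and Kundu \cite{MK} proposed a new joint progressive censoring (NJPC) scheme, later also called the balanced scheme, in which the two samples lose equally many units at each failure. Their main theorem gives the joint moment generating function (MGF) of the maximum likelihood estimators (MLEs) of the two exponential means, and from it they obtain the probability density functions (PDFs). To prove it they condition on the whole sequence of population labels, evaluate a $k$-fold iterated integral of the likelihood, sum over the label sequences, and identify the sum by means of a separate lemma. This is the only earlier proof of the theorem that we know. The scheme was subsequently studied for Weibull lifetimes \cite{MKW} and for several exponential populations \cite{MKM}; we have not been able to consult the latter paper.

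In this paper we derive the theorem from one fact: the $k$ spacings and the $k$ labels are mutually independent. We prove this from the description of the experiment, with a single one-dimensional integral. If the likelihood is taken as given, as it is in \cite{MK}, no integral is needed at all. The theorem then follows in a few lines, and the mixing probabilities do not have to be computed on the way. No result of \cite{MK} is assumed.

The tools are classical. The restarting argument is that of R\'enyi \cite{Ren}, and the independence of the minimum of exponential variables from the index attaining it is textbook material, see Norris \cite[Section 2.3]{Nor}. For equal sample sizes the likelihood has the same form as for progressively censored competing risks data, which were analyzed by Kundu, Kannan and Balakrishnan \cite{KKB}. Parts of the independence property also appear in \cite{MK}: the labels are shown there to be independent of one another, each failure time is shown by a second multiple integral to be distributed as a sum of exponential variables, and the simulation algorithm tacitly uses the full independence. Normalized spacings are used in \cite{MKW}, for equal sample sizes, to construct a confidence set. Our contribution is to prove the full independence first, and to show that it replaces the computations.

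We recall the scheme in Section 2. Section 3 contains the independence lemma and the main theorem. Sections 4 and 5 recover the results of \cite{MK} on data generation and on confidence intervals, and Section 6 has some closing comments. The proofs are collected in the Appendix.

\section{\sc Model Description and Notation}

We write $\Exp(\theta)$ for the exponential distribution with mean $\theta$. At time zero, $m$ units from Pop-1 with $\Exp(\theta_1)$ lifetimes and $n$ units from Pop-2 with $\Exp(\theta_2)$ lifetimes go on test. All lifetimes are independent. A positive integer $k$ and non-negative integers $R_1,\ldots,R_{k-1}$ with $\sum_{i=1}^{k-1}(R_i+1)<\min\{m,n\}$ are fixed beforehand. At the $s$-th failure, for $s<k$, the experimenter withdraws $R_s$ survivors from the sample in which the failure occurred and $R_s+1$ survivors from the other sample, choosing them at random. The test ends at the $k$-th failure.

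Let $W_s$ be the time of the $s$-th failure, and let $V_s=W_s-W_{s-1}$, with $W_0=0$, be the $s$-th spacing. The label $Z_s$ equals 1 if this failure is from Pop-1, and 0 if it is from Pop-2. We put $m_k=Z_1+\cdots+Z_k$.

Counting the failed unit, each sample loses $R_s+1$ units at time $W_s$, $s<k$, whatever the value of $Z_s$. So the numbers of Pop-1 and Pop-2 units on test between $W_{s-1}$ and $W_s$ are the \emph{non-random} positive integers
$$
a_s=m-\sum_{i=1}^{s-1}(R_i+1) \qquad\hbox{and}\qquad b_s=n-\sum_{i=1}^{s-1}(R_i+1),\qquad s=1,\ldots,k.
$$
The total failure rate in this period, and the share of Pop-1 in it, are
$$
E_s=\frac{a_s}{\theta_1}+\frac{b_s}{\theta_2}\qquad\hbox{and}\qquad
p_s=\frac{a_s}{\theta_1E_s}=\frac{a_s\theta_2}{a_s\theta_2+b_s\theta_1}.
$$

\section{\sc The Estimators and Their Exact Distributions}

\subsection{\sc Maximum Likelihood Estimators}

Since $R_i+1=a_i-a_{i+1}=b_i-b_{i+1}$, the total times on test of the two samples are
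\begin{equation}\label{ttt}
\begin{split}
A_1&=\sum_{i=1}^{k-1}(R_i+1)W_i+a_kW_k=\sum_{s=1}^k a_sV_s,\\
A_2&=\sum_{i=1}^{k-1}(R_i+1)W_i+b_kW_k=\sum_{s=1}^k b_sV_s.
\end{split}
\end{equation}
The likelihood, which is derived in Remark 1 below, is
\begin{equation}\label{lik}
L(\theta_1,\theta_2)=\Big\{\prod_{s=1}^k a_s^{Z_s}b_s^{1-Z_s}\Big\}\,
\theta_1^{-m_k}\,\theta_2^{-(k-m_k)}\,e^{-A_1/\theta_1-A_2/\theta_2}.
\end{equation}
It attains a maximum exactly on the event $D=\{1\le m_k\le k-1\}$, and the maximizer is
\begin{equation}\label{mle}
\what\theta_1=\frac{A_1}{m_k},\qquad \what\theta_2=\frac{A_2}{k-m_k}.
\end{equation}
Statements about the MLEs therefore assume $k\ge2$ and are conditional on $D$.

\subsection{\sc Joint and Marginal Distributions}

Everything below is a consequence of the following lemma.

\noindent{\sc Lemma 1:} The $2k$ random variables $V_1,\ldots,V_k,Z_1,\ldots,Z_k$ are mutually independent, with $V_s\sim\Exp(1/E_s)$ and $P(Z_s=1)=p_s$.

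\noindent{\sc Proof:} Given in the Appendix. \qed

\noindent{\sc Remark 1:} By \eqref{ttt}, and because $p_sE_s=a_s/\theta_1$ and $(1-p_s)E_s=b_s/\theta_2$, the right side of \eqref{lik} equals
$$
\prod_{s=1}^k p_s^{Z_s}(1-p_s)^{1-Z_s}\ \times\ \prod_{s=1}^k E_se^{-E_sV_s}.
$$
The map from ordered failure times to spacings is a bijection onto $(0,\infty)^k$ with Jacobian one. Thus Lemma 1, whose proof does not use \eqref{lik}, establishes \eqref{lik}. Conversely, for a reader who accepts \eqref{lik}, this display is already a complete proof of Lemma 1.

For $1\le r\le k-1$ and $1\le s\le k$, put $\pi_r=P(m_k=r)/P(D)$ and
$$
\alpha_{sr}=\frac{a_s}{rE_s}=\frac{a_s\theta_1\theta_2}{r(a_s\theta_2+b_s\theta_1)},\qquad
\beta_{sr}=\frac{b_s}{(k-r)E_s}=\frac{b_s\theta_1\theta_2}{(k-r)(a_s\theta_2+b_s\theta_1)}.
$$
We can now state the main result. Formula \eqref{mgf} is Theorem 1 of \cite{MK}; we also record its exact domain and the representation behind it.

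\noindent{\sc Theorem 1:} Let $\xi_1,\ldots,\xi_k$ be independent $\Exp(1)$ variables. Given $m_k=r$, where $1\le r\le k-1$,
\begin{equation}\label{rep}
(\what\theta_1,\what\theta_2)\overset{d}{=}\Big(\sum_{s=1}^k\alpha_{sr}\xi_s,\ \sum_{s=1}^k\beta_{sr}\xi_s\Big).
\end{equation}
The joint MGF of the MLEs given $D$ is
\begin{equation}\label{mgf}
E\big(e^{t_1\what\theta_1+t_2\what\theta_2}\mid D\big)
=\sum_{r=1}^{k-1}\pi_r\prod_{s=1}^k(1-\alpha_{sr}t_1-\beta_{sr}t_2)^{-1}
\end{equation}
if $\alpha_{sr}t_1+\beta_{sr}t_2<1$ for all $s$ and $r$, and it is infinite otherwise.

\noindent{\sc Proof:} Given in the Appendix. \qed

The proof does not need the values of the weights, but Lemma 1 supplies them too. The probability generating function of $m_k$ is $\prod_{s}(1-p_s+p_sx)$. So, if $c_r$ denotes the coefficient of $x^r$ in $\prod_{s=1}^k(b_s+a_sx)$, then
\begin{equation}\label{pmf}
P(m_k=r)=\frac{c_r\,\theta_1^{k-r}\theta_2^{r}}{\prod_{s=1}^k(a_s\theta_2+b_s\theta_1)},\qquad r=0,\ldots,k.
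\end{equation}
This is Lemma 1 of \cite{MK}. For $m=n$ it is the binomial distribution with parameters $k$ and $\theta_2/(\theta_1+\theta_2)$.

Setting $t_2=0$ or $t_1=0$ in \eqref{mgf} gives the marginal MGFs.

\noindent{\sc Corollary 1:} Given $D$, the MGFs of $\what\theta_1$ and $\what\theta_2$ are
$$
\sum_{r=1}^{k-1}\pi_r\prod_{s=1}^k(1-\alpha_{sr}t)^{-1}
\qquad\hbox{and}\qquad
\sum_{r=1}^{k-1}\pi_r\prod_{s=1}^k(1-\beta_{sr}t)^{-1},
$$
for $t<1/\max_{s,r}\alpha_{sr}$ and $t<1/\max_{s,r}\beta_{sr}$, respectively.

The densities, which form Theorem 2 of \cite{MK}, come from \eqref{rep} as well.

\noindent{\sc Theorem 2:} Given $D$, the PDF of $\what\theta_1$ vanishes for $t\le0$ and equals $\sum_{r=1}^{k-1}\pi_rg_r(t)$ for $t>0$. Here, if $m\ne n$,
\begin{equation}\label{hypo}
g_r(t)=\Big(\prod_{s=1}^k\frac1{\alpha_{sr}}\Big)
\sum_{s=1}^k\frac{e^{-t/\alpha_{sr}}}{\prod_{j\ne s}\big(1/\alpha_{jr}-1/\alpha_{sr}\big)},
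\end{equation}
and if $m=n$,
\begin{equation}\label{gam}
g_r(t)=\frac{t^{k-1}e^{-t/\alpha_r}}{\Gamma(k)\,\alpha_r^k},\qquad
\alpha_r=\frac{\theta_1\theta_2}{r(\theta_1+\theta_2)}.
\end{equation}
The same holds for $\what\theta_2$, with $\beta_{sr}$ in place of $\alpha_{sr}$ and $\beta_r=\theta_1\theta_2/\{(k-r)(\theta_1+\theta_2)\}$ in place of $\alpha_r$.

\noindent{\sc Proof:} Given in the Appendix. \qed

\section{\sc Data Generation and the Expected Duration}

Mondal and Kundu \cite{MK} simulate the experiment by drawing independent $\Exp(1/E_s)$ variables, taking their partial sums as the failure times, and drawing the labels separately with success probabilities $p_s$. Their Lemma 2 shows that each $W_i$ then has the correct marginal distribution. Lemma 1 above contains this statement, since $W_i=V_1+\cdots+V_i$. It also shows that the simulated times and labels have the correct joint distribution, which is what the algorithm requires. In particular the expected duration of the test is $E(W_k)=\sum_{s=1}^k1/E_s$, and conditioning on $D$ does not change it.

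\section{\sc Monotonicity for Exact Confidence Intervals}

The exact confidence interval for $\theta_1$ in \cite{MK} is found by inverting $P_{\theta_1}(\what\theta_1>t\mid D)$ in $\theta_1$, with $\theta_2$ held fixed. The required monotonicity is deduced there from the three monotonicities lemma of Balakrishnan and Iliopoulos \cite{BI}. By Lemma 1 the numerator and the denominator of $\what\theta_1$ are independent, and their idea reduces to a direct coupling.

\noindent{\sc Lemma 2:} Let $t>0$. For fixed $\theta_2$, the probability $P(\what\theta_1>t\mid D)$ is strictly increasing in $\theta_1$. For fixed $\theta_1$, the probability $P(\what\theta_2>t\mid D)$ is strictly increasing in $\theta_2$.

\noindent{\sc Proof:} Given in the Appendix. \qed

\section{\sc Conclusion}

We have obtained the exact distribution theory of the NJPC scheme from one independence lemma. Each MLE is a fixed linear combination of independent exponential variables, divided by a count that is independent of them. The only feature of the scheme that the proof of Theorem 1 uses is that the numbers at risk in the two samples are non-random. This also explains why the scheme is more tractable than the JPC scheme, where those numbers depend on the earlier labels and withdrawals. The argument relies on lack of memory, and for populations whose hazard rates are not proportional the labels and the failure times are in general dependent. Exact inference in that setting would need a different method.

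\section*{\sc Appendix}

\noindent{\sc Proof of Lemma 1:} We use induction on $k$, for all admissible sample sizes and removal numbers at once. Let $T_1,\ldots,T_{m+n}$ be the lifetimes and $\lambda_i\in\{1/\theta_1,1/\theta_2\}$ their rates, so that $\sum_i\lambda_i=E_1$. Let $J$ be the unit that fails first, which is almost surely unique. For $v\ge0$ and $u_i\ge0$,
\begin{align*}
P\big(J=j,\ V_1>v,\ T_i-V_1>u_i\hbox{ for all }i\ne j\big)
&=\int_v^\infty\lambda_je^{-\lambda_jx}\prod_{i\ne j}e^{-\lambda_i(x+u_i)}\,dx\\
&=\frac{\lambda_j}{E_1}\cdot e^{-E_1v}\cdot\prod_{i\ne j}e^{-\lambda_iu_i}.
\end{align*}
So $V_1\sim\Exp(1/E_1)$ is independent of $J$, hence of $Z_1$, and $P(Z_1=1)=m/(\theta_1E_1)=p_1$. This settles $k=1$.

Let $k>1$. The display also shows that, given $(J,V_1)$, the residual lifetimes of the survivors are independent and have their original distributions. The withdrawn set is chosen without regard to these lifetimes, so the same is true when we condition on that set as well. Whatever the values conditioned on, $a_2$ units of Pop-1 and $b_2$ units of Pop-2 remain. Hence the conditional law of $(V_s,Z_s)_{s=2}^k$ is always that of the spacings and labels of an NJPC experiment with sample sizes $a_2,b_2$, with $k-1$ failures and with removals $R_2,\ldots,R_{k-1}$. So this vector is independent of $(V_1,Z_1)$, and by the induction hypothesis it has the stated law. \qed

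\noindent{\sc Proof of Theorem 1:} By Lemma 1 the variables $\xi_s=E_sV_s$ are independent $\Exp(1)$, and they remain so given $m_k=r$, because $m_k$ is a function of the labels. On this event \eqref{ttt} and \eqref{mle} read $\what\theta_1=\sum_s\alpha_{sr}\xi_s$ and $\what\theta_2=\sum_s\beta_{sr}\xi_s$. This proves \eqref{rep}, and so
$$
E\big(e^{t_1\what\theta_1+t_2\what\theta_2}\mid D\big)
=\sum_{r=1}^{k-1}\pi_r\prod_{s=1}^kE\big(e^{(\alpha_{sr}t_1+\beta_{sr}t_2)\xi_s}\big).
$$
Now $E(e^{c\xi_s})$ equals $(1-c)^{-1}$ for $c<1$ and is infinite for $c\ge1$, and every $\pi_r$ is positive because $0<p_s<1$. This gives \eqref{mgf} and its domain. \qed

\noindent{\sc Proof of Theorem 2:} By \eqref{rep} we have to show that $g_r$ is the PDF of $\sum_s\alpha_{sr}\xi_s$. If $m=n$, then $a_s=b_s$ and $\alpha_{sr}=\alpha_r$ for all $s$, so the sum has the gamma density \eqref{gam}. If $m\ne n$, the rates
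$$
\mu_s=\frac1{\alpha_{sr}}=r\Big(\frac1{\theta_1}+\frac1{\theta_2}+\frac{n-m}{a_s\theta_2}\Big)
$$
are distinct, because $a_1>\cdots>a_k$. By partial fractions, the Laplace transform of the sum at $u\ge0$ is
$$
\prod_{s=1}^k\frac{\mu_s}{\mu_s+u}
=\Big(\prod_{s=1}^k\mu_s\Big)\sum_{s=1}^k\frac{1}{(\mu_s+u)\prod_{j\ne s}(\mu_j-\mu_s)}.
$$
The right side is the Laplace transform of \eqref{hypo}, and the claim follows from the uniqueness of Laplace transforms. Interchanging the two populations, and $r$ with $k-r$, gives the result for $\what\theta_2$. \qed

\noindent{\sc Proof of Lemma 2:} By symmetry it suffices to treat $\what\theta_1$. Put $\rho=\theta_2/\theta_1$ and $F_{\theta_1}(j)=\pi_1+\cdots+\pi_j$, so that $F_{\theta_1}(k-1)=1$. For $1\le j\le k-2$, \eqref{pmf} gives
$$
\frac{1-F_{\theta_1}(j)}{F_{\theta_1}(j)}
=\frac{\sum_{r=j+1}^{k-1}c_r\rho^{r-j}}{\sum_{r=1}^{j}c_r\rho^{r-j}}.
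$$
The numerator increases with $\rho$ and the denominator does not, so $F_{\theta_1}(j)$ increases with $\theta_1$. Take independent $\Exp(1)$ variables $\xi_1,\ldots,\xi_k$ and an independent uniform variable $U$ on $(0,1)$, and define
$$
N(\theta_1)=\min\{j:F_{\theta_1}(j)\ge U\},\qquad
S(\theta_1)=\sum_{s=1}^k\frac{\xi_s}{1/\theta_1+b_s/(a_s\theta_2)}.
$$
By \eqref{rep}, $S(\theta_1)/N(\theta_1)$ has the law of $\what\theta_1$ given $D$. Let $\theta_1'>\theta_1$. Then $N(\theta_1')\le N(\theta_1)$. Each of the $k$ coefficients in $S$ is strictly increasing in $\theta_1$, so $S(\theta_1')\ge\gamma S(\theta_1)$ for some constant $\gamma>1$. Therefore
$$
P_{\theta_1'}(\what\theta_1>t\mid D)\ \ge\ P_{\theta_1}(\what\theta_1>t/\gamma\mid D)\ >\ P_{\theta_1}(\what\theta_1>t\mid D).
$$
The last inequality is strict because a mixture of convolutions of exponential densities is positive on $(0,\infty)$. \qed

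\end{document}
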